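# The Price of Summing Subgradients in Online Optimization with Overlapping Exp-concave Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for a summed objective usually add the subgradients of the terms before using them. A quasi-Newton algorithm reads curvature from subgradients, so this addition can destroy information. We measure the loss for sums of $R$ exp-concave terms with bounded subgradients on $[-1,1]^n$, where each term depends on a known block of at most $m$ variables.

For every block structure and every horizon $T\ge Cm^2\log(em)$, an explicit convex program determines, within a factor $O(m\log^{3/2}T)$, the minimax regret of deterministic algorithms that see only the sum. The upper bound is attained by an Online Newton Step whose outer products are multiplied entrywise by a Green's function. The lower bound uses only squared losses.

For $n\ge\sqrt T$ and up to logarithms, the regret per variable is $T^{1/3}$ when the terms are the edges of a bounded-degree tree, and $T^{1/2}$ on a torus of any fixed dimension at least two. With separate subgradients it is $O(\log T)$ in both cases. For a connected structure and large $T$, summing raises the minimax regret from $\Theta(N\log T)$ to $\Theta(nR\log T)$, where $N$ is the total size of the blocks.

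# Chapter 1. Introduction

This chapter explains our question, places it among earlier results and outlines the answer. The standard inequalities we use are collected in Appendix A.

## 1.1 Motivation

Godwin [1] studies quasi-Newton algorithms for networked systems whose objective is a sum $f_t=\sum_{r=1}^R f_t^r$. Section 4.3 of that work treats two structures. In the decoupled structure each term has its own variables, and the Hessian approximation is block diagonal. In the coupled structure the terms share all variables, and a master process adds their subgradients.

Many networks lie between these cases, with each term sharing a few variables with its neighbors. Adding the subgradients is still natural, and it costs gradient descent nothing. However, the curvature guaranteed by an exp-concave term is the outer product of its own subgradient. The master therefore needs a sum of outer products, and it can form only the outer product of a sum.

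We ask how much regret this causes, and how the answer depends on the way the blocks overlap.

## 1.2 Related Work

Let $N$ be the total size of the blocks. Two bounds are available from the summed subgradient. Online Gradient Descent [2] with a step size for each coordinate [3] has regret $O(N\sqrt T)$. A sum of $R$ functions that are 1-exp-concave is $1/R$-exp-concave, so the Online Newton Step (ONS) of Hazan, Agarwal and Kale [4] has regret $O(nR\log T)$. To our knowledge these were the best worst-case guarantees for connected structures. The classical lower bounds for exp-concave losses, such as that of Vovk [5], are logarithmic in $T$ and do not distinguish types of feedback.

In offline optimization, Griewank and Toint [6] introduced partitioned quasi-Newton updates, which use the gradient of each term separately. Khan et al. [7] discuss the difference between the square of a summed gradient and a sum of squares as estimates of curvature.

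Several online algorithms use structured matrices. Godwin [1] analyzes block diagonal updates under strong convexity. Gupta, Koren and Singer [8] obtain logarithmic regret for diagonal ONS under a coordinatewise curvature condition. Devvrit et al. [9] use banded matrices and prove $O(\sqrt T)$ regret in the tridiagonal case.

Qiu, Zhang and Wan [10] study decentralized exp-concave optimization, where each agent sees its own gradient and the obstacle is communication. Cortes, Mansour and Mohri [11] study graph-structured objectives with noisy value feedback, and note that observing only the total increases the noise. Our feedback is exact.

We borrow three ideas. Multiplying a covariance matrix entrywise by a fixed kernel is known as tapering [12]. The duality between potentials and flows comes from electrical networks [13]. Random losses in phases of geometrically growing length are a familiar source of logarithmic lower bounds [14].

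## 1.3 Contributions and Outline

- **Chapter 2** defines the model and a convex program $\Gamma$ on the incidence graph. It states that $\Gamma$ characterizes the deterministic minimax regret up to logarithms and the block size.
- **Chapter 3** gives a tapered ONS with regret $O(\Gamma(T)\log T)$ for $T\ge2$. Its analysis rests on a new potential inequality for tapered matrices.
- **Chapter 4** converts the dual of the program into a lower bound for all deterministic algorithms.
- **Chapter 5** evaluates the bounds. On a chain with $n\ge\sqrt T$ variables, the previous bound $O(n\sqrt T)$ improves to $O(nT^{1/3}\log T)$, and the exponent $1/3$ is optimal.
- **Chapter 6** concludes and lists what remains open.

# Chapter 2. Online Optimization with Summed Subgradients

This chapter fixes the model and states the main result. We write $x(i)$ for a coordinate of a vector, $e_i$ for a standard basis vector and $\circ$ for the entrywise product. Logarithms are natural.

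## 2.1 Model

Fix nonempty blocks $S_1,\dots,S_R$ that cover $\{1,\dots,n\}$. Let $m=\max_r|S_r|$, let $d_i$ be the number of blocks containing $i$, and let
$$N=\sum_r|S_r|=\sum_i d_i .$$
The *incidence graph* $\mathcal G$ has one node for each variable $i$ and a separate node for each term $r$. Its edge set is $E=\{(r,i):i\in S_r\}$.

**Assumption 1.**

(a) The set $\mathcal X\subseteq[-1,1]^n$ is nonempty, closed and convex.

(b) Each loss is $f_t=\sum_r f_t^r$, where $f_t^r:[-1,1]^n\to\mathbb R$ depends only on the variables in $S_r$ and $\exp(-f_t^r)$ is concave.

(c) At the played point $x_t$, term $r$ reports a subgradient $y_t^r$ supported on $S_r$, with $\|y_t^r\|_1\le1$.

The terms may be non-smooth. The regret of an algorithm is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

**Definition 1 (Minimax regret).** Under *summed feedback* the algorithm observes $f_t(x_t)$ and $y_t=\sum_ry_t^r$ after playing $x_t$. Under *separate feedback* it also observes every $y_t^r$. For $\mathcal X=[-1,1]^n$, let $V_T^{\rm sum}$ and $V_T^{\rm sep}$ be the smallest worst-case regrets of deterministic algorithms that know $T$ and the blocks.

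We use the following form of a known curvature inequality [4, 1].

**Lemma 1.** *Under Assumption 1, for $u\in\mathcal X$ and $v=x_t-u$,*
$$f_t(x_t)-f_t(u)\le y_t^\top v-\frac16\sum_r(y_t^{r\top}v)^2 .\tag{2.1}$$

**Proof (Lemma 1).** Fix $r$. Let $s=-y_t^{r\top}v$ and $\psi(\lambda)=\exp(-f_t^r(x_t-\lambda v))$. For $0<\lambda\le1$, concavity and the subgradient inequality give
$$\psi(1)-\psi(0)\le\frac{\psi(\lambda)-\psi(0)}{\lambda}\le\psi(0)\frac{e^{-\lambda s}-1}{\lambda}.$$
Letting $\lambda\to0$ gives $0<\psi(1)\le\psi(0)(1-s)$. Thus $s\in[-2,1)$ and
$$f_t^r(u)-f_t^r(x_t)\ge-\log(1-s)=s+\int_0^s\frac{\lambda}{1-\lambda}\,d\lambda\ge s+\frac{s^2}{6}.$$
Sum over $r$. □

The last sum in (2.1) is not determined by $y_t$.

**Example 1 (A chain).** Let $S_r=\{r,r+1\}$ and $R=n-1$. Suppose that $v=\mathbf 1$ and $y_t=\frac12e_1$. If the first term produced all of $y_t$, then $\sum_r(y_t^{r\top}v)^2=1/4$. The subgradients
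$$y_t^r=\tfrac12\Big(1-\frac{r-1}{R}\Big)e_r-\tfrac12\Big(1-\frac rR\Big)e_{r+1}$$
have the same sum but give only $1/(4R)$. Components that cancel in the sum have spread $y_t^\top v$ along the chain. Assumption 1(c) limits how much can be carried across each edge in this way. △

## 2.2 A Convex Program for the Regret

**Definition 2.** For $\tau\ge1$ let
$$\Gamma(\tau)=\min_\Phi\Big\{\sum_r\|\Phi_r\|_2^2+\sqrt\tau\sum_{(r,i)\in E}\|\Phi_i-\Phi_r\|_2\Big\}.\tag{2.2}$$
Here $\Phi$ assigns a vector $\Phi_p\in\mathbb R^n$ to every node $p$ of $\mathcal G$, subject to $\Phi_i(i)=1$ for every variable $i$.

The objective is convex and coercive, so the minimum is attained.

**Lemma 2.** *We have $\frac34N\le\Gamma(\tau)\le\min\{N\sqrt\tau,\,nR\}$. If $1\le\tau\le T$, then $\Gamma(\tau)\ge\sqrt{\tau/T}\,\Gamma(T)$.*

**Proof (Lemma 2).** For the upper bounds, take either $\Phi_i=e_i$ and $\Phi_r=0$, or $\Phi\equiv\mathbf 1$. For the lower bound, the objective is at least
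$$\sum_{(r,i)\in E}\big(\Phi_r(i)^2+|1-\Phi_r(i)|\big)\ge\tfrac34N.$$
The last claim follows by comparing the two objectives at the same $\Phi$. □

These two trial points correspond to gradient descent and to full ONS. Our main result says that the best trial point gives nearly the best possible regret. It is proved in Chapter 5.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, in the model of Assumption 1 and Definition 1, every block structure and every $T\ge Cm^2\log(em)$ satisfy*
$$\frac{c\,\Gamma(T)}{m\sqrt{\log T}}\le V_T^{\rm sum}\le C\,\Gamma(T)\log T .$$

No bound on the number of blocks sharing a variable is required.

# Chapter 3. A Tapered Quasi-Newton Algorithm

This chapter gives the algorithm and its regret bound. The block diagonal update of [1] multiplies an outer product entrywise by a matrix of zeros and ones. We replace that matrix by a Green's function of $\mathcal G$.

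## 3.1 Tapered ONS

Give each edge a conductance $c_{ri}>0$. For a real function $\phi$ on the nodes, define the positive definite quadratic form
$$\mathcal E(\phi)=\sum_r\phi(r)^2+\sum_{(r,i)\in E}c_{ri}\big(\phi(i)-\phi(r)\big)^2 .$$
Invert its matrix and let $K$ be the block indexed by the variables. Equivalently,
$$w^\top Kw=\max_\phi\Big\{2\sum_iw(i)\phi(i)-\mathcal E(\phi)\Big\}\qquad(w\in\mathbb R^n).\tag{3.1}$$

> **Algorithm 1** Tapered Online Newton Step
>
> **Require:** $x_1\in\mathcal X$, $K$ and $Q_0=\mathrm{diag}(\epsilon_1,\dots,\epsilon_n)\succ0$
>
> 1. **for** $t=1$ to $T$ **do**
> 2. &emsp; play $x_t$ and receive $y_t$
> 3. &emsp; $Q_t=Q_{t-1}+K\circ(y_ty_t^\top)$
> 4. &emsp; $z_{t+1}=x_t-3Q_t^{-1}y_t$
> 5. &emsp; $x_{t+1}=\arg\min_{x\in\mathcal X}\|x-z_{t+1}\|_{Q_t}$
> 6. **end for**

To choose the parameters, take a minimizer $\Phi$ of (2.2) at $\tau=T$ and set
$$\delta_{ri}=\|\Phi_i-\Phi_r\|_2,\qquad A=\log\frac{eN\sqrt T}{\Gamma(T)},\qquad c_{ri}=\frac{T}{A(1+\sqrt T\,\delta_{ri})},\qquad\epsilon_i=\frac{d_i\sqrt T}{\cosh A}.\tag{3.2}$$
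By Lemma 2, $1\le A\le\log(4\sqrt T)$. The program is solved once. Each round then needs a linear solve and a projection.

### 3.1.1 Analysis

We state three lemmas and the regret bound before proving them. The first lemma shows that the tapered update is valid up to an additive error, however the sum was formed.

**Lemma 3.** *Under Assumption 1, every $v\in[-2,2]^n$ satisfies*
$$v^\top\big(K\circ y_ty_t^\top\big)v\le\sum_r(y_t^{r\top}v)^2+4\sum_{(r,i)\in E}\frac1{c_{ri}} .$$

The usual log-determinant argument controls $\sum_t\operatorname{tr}\big(Q_t^{-1}(Q_t-Q_{t-1})\big)$. After tapering, this is no longer the quantity $\sum_ty_t^\top Q_t^{-1}y_t$ that appears in the regret.

We instead express $y_t$ through $y_1,\dots,y_t$ with coefficients that vary slowly over the graph. They come from a ridge regression in which the coordinates are the observations. A hyperbolic parametrization of the weights makes the whole coefficient array 1-Lipschitz.

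**Lemma 4.** *Let $y_1,\dots,y_T\in\mathbb R^n$ satisfy $\sum_ty_t(j)^2\le\sigma_j$, where $\sigma_j>0$. For $\theta\in[0,\infty)^n$ define*
$$D=\mathrm{diag}\Big(\frac{\sinh\theta(j)}{\sqrt{\sigma_j}}\Big),\qquad a_t=Dy_t,\qquad M_t=I+\sum_{s\le t}a_sa_s^\top,$$
*and let $\varphi_{ts}(\theta)=a_s^\top M_t^{-1}a_t$ for $s\le t\le T$. Then:*

*(a) $\displaystyle\sum_{s\le t\le T}\varphi_{ts}(\theta)^2\le2\|\theta\|_1$.*

*(b) $\displaystyle\sum_{s\le t\le T}\big(\varphi_{ts}(\theta)-\varphi_{ts}(\theta')\big)^2\le\|\theta-\theta'\|_2^2$.*

*(c) If $\theta(j)>0$, then $\displaystyle\sum_t\Big(y_t(j)-\sum_{s\le t}\varphi_{ts}(\theta)y_s(j)\Big)^2\le\frac{\sigma_j}{\cosh^2\theta(j)}$.*

Using a different $\theta$ at each node gives the potential inequality.

**Lemma 5.** *Assign a vector $\Theta_p\in[0,\infty)^n$ to each node $p$, with $\Theta_i(i)>0$ for every variable $i$. Under Assumption 1,*
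$$\sum_ty_t^\top Q_t^{-1}y_t\le2\sum_r\|\Theta_r\|_1+\sum_{(r,i)\in E}c_{ri}\|\Theta_i-\Theta_r\|_2^2+\sum_i\frac{Td_i^2}{\epsilon_i\cosh^2\Theta_i(i)} .$$

**Theorem 2.** *Under Assumption 1 and for every $T\ge1$, Algorithm 1 with the parameters (3.2) has*
$$\mathrm{Reg}_T\le10\,\Gamma(T)\log\frac{eN\sqrt T}{\Gamma(T)} .$$

**Proof (Lemma 3).** The left side is $w^\top Kw$ with $w=y_t\circ v$. For every $\phi$,
$$\sum_iw(i)\phi(i)=\sum_r\phi(r)\,y_t^{r\top}v+\sum_{(r,i)\in E}\big(\phi(i)-\phi(r)\big)y_t^r(i)v(i).$$
Insert this in (3.1) and apply $2ab-ca^2\le b^2/c$ to each summand. The claim follows from $|y_t^r(i)v(i)|\le2$. □

**Proof (Lemma 4).** Let $q_t=M_t^{-1}a_t$, and note that $(M_T)_{jj}\le\cosh^2\theta(j)$. The Sherman–Morrison formula gives
$$M_{t-1}^{-1}-M_t^{-1}=\frac{q_tq_t^\top}{1-a_t^\top M_t^{-1}a_t}\succeq q_tq_t^\top .$$
Sum over $t$ and use $(M_T^{-1})_{jj}\ge1/(M_T)_{jj}$ to obtain
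$$\sum_tq_t(j)^2\le\tanh^2\theta(j).\tag{3.3}$$

(a) We have $\sum_{s\le t}\varphi_{ts}^2=q_t^\top(M_t-I)q_t\le a_t^\top M_t^{-1}a_t$. By (A.2), the sum over $t$ is at most $\sum_j\log\cosh^2\theta(j)\le2\|\theta\|_1$.

(b) Suppose first that $\theta$ is strictly positive. Then
$$\varphi_{ts}=y_s^\top\Big(D^{-2}+\sum_{l\le t}y_ly_l^\top\Big)^{-1}y_t .$$
Differentiate in a direction $h$, and put $H=\mathrm{diag}(h(j)\coth\theta(j))$. The derivative of $D^{-2}$ is $-2HD^{-2}$, so
$$\dot\varphi_{ts}=2a_s^\top M_t^{-1}Hq_t .$$
Since $(\lambda-1)/\lambda^2\le1/4$ for $\lambda\ge1$,
$$\sum_{s\le t}\dot\varphi_{ts}^{\,2}=4q_t^\top HM_t^{-1}(M_t-I)M_t^{-1}Hq_t\le\|Hq_t\|_2^2 .$$
By (3.3), the sum over $t$ is at most $\|h\|_2^2$. Integrating along segments proves (b) in the open orthant, and continuity extends it to the boundary.

(c) We have $a_t-\sum_{s\le t}\varphi_{ts}a_s=a_t-(M_t-I)q_t=q_t$. The residual in (c) is therefore $q_t(j)/D_{jj}$. Apply (3.3). □

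**Proof (Lemma 5).** Use Lemma 4 with $\sigma_j=Td_j^2$. Define functions on the nodes by $\phi_{ts}(p)=\varphi_{ts}(\Theta_p)$, and define the residuals
$$\chi_t(i)=y_t(i)-\sum_{s\le t}\phi_{ts}(i)y_s(i).$$
For every $v\in\mathbb R^n$,
$$\begin{aligned}2y_t^\top v-v^\top Q_tv={}&\sum_i\big(2\chi_t(i)v(i)-\epsilon_iv(i)^2\big)\\&+\sum_{s\le t}\Big(2\sum_i\phi_{ts}(i)y_s(i)v(i)-(y_s\circ v)^\top K(y_s\circ v)\Big).\end{aligned}$$
By (3.1), the $s$-th bracket is at most $\mathcal E(\phi_{ts})$. Maximizing over $v$ gives
$$y_t^\top Q_t^{-1}y_t\le\sum_i\frac{\chi_t(i)^2}{\epsilon_i}+\sum_{s\le t}\mathcal E(\phi_{ts}).$$
Sum over $t$. Apply Lemma 4(a) at each term node, Lemma 4(b) on each edge and Lemma 4(c) at each variable node. □

**Proof (Theorem 2).** Fix $u\in\mathcal X$ and let $v_t=x_t-u$. By (A.1),
$$\|v_{t+1}\|_{Q_t}^2\le\|v_t\|_{Q_t}^2-6y_t^\top v_t+9y_t^\top Q_t^{-1}y_t .$$
Rearranging and summing gives
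$$\sum_ty_t^\top v_t\le\frac16\|v_1\|_{Q_0}^2+\frac16\sum_tv_t^\top(Q_t-Q_{t-1})v_t+\frac32\sum_ty_t^\top Q_t^{-1}y_t .$$
Lemmas 1 and 3 now yield
$$\mathrm{Reg}_T\le\frac23\sum_i\epsilon_i+\frac23\sum_{(r,i)\in E}\frac T{c_{ri}}+\frac32\sum_ty_t^\top Q_t^{-1}y_t .\tag{3.4}$$

Apply Lemma 5 with $\Theta_p(j)=A(2\Phi_p(j)-1)_+$. Since $(2a-1)_+\le a^2$,
$$\Theta_i(i)=A,\qquad\|\Theta_r\|_1\le A\|\Phi_r\|_2^2,\qquad\|\Theta_i-\Theta_r\|_2\le2A\delta_{ri}.$$
Put $B=N\sqrt T/\cosh A$, so that $\sum_i\epsilon_i=B\le2\Gamma(T)/e$. The parameters (3.2) give
$$\sum_ty_t^\top Q_t^{-1}y_t\le2A\sum_r\|\Phi_r\|_2^2+4A\sqrt T\sum_E\delta_{ri}+B\le4A\Gamma(T)+B$$
and $\sum_ET/c_{ri}\le A(N+\Gamma(T))$. Substitute these in (3.4). Since $N\le\frac43\Gamma(T)$ and $A\ge1$,
$$\mathrm{Reg}_T\le\frac{13}6B+\frac23AN+\frac{20}3A\Gamma(T)\le10A\Gamma(T).\qquad\square$$

# Chapter 4. A Lower Bound from Hidden Flows

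This chapter builds a hard sequence of losses from the dual of (2.2). The construction repeats Example 1 from all variables at once, with random signs.

## 4.1 Flows

**Definition 3.** A *$(\tau,\gamma)$-flow* consists of vectors $F_{ri}\in\mathbb R^n$ for $(r,i)\in E$ and numbers $\eta_i$ such that, with $Z_r=\sum_{i\in S_r}F_{ri}$,
$$\|F_{ri}\|_2\le\sqrt\tau,\qquad\sum_{r:\,i\in S_r}F_{ri}=\eta_ie_i,\qquad\sum_i\eta_i\ge\gamma,\qquad\sum_r\|Z_r\|_2^2\le4\gamma .$$

Coordinate $j$ is an ordinary flow that starts at variable $j$ and is absorbed by the terms. These $n$ flows share a Euclidean capacity on each edge. Note that $|\eta_i|\le d_i\sqrt\tau$.

### 4.1.1 Analysis

**Lemma 6.** *For every $\tau\ge1$ there is a $(\tau,\Gamma(\tau))$-flow.*

**Theorem 3.** *Suppose there is a $(\tau,\gamma)$-flow with $\tau\ge1$ and $\gamma\ge\frac34N$. If $P\ge1$ is an integer and*
$$T\ge5\cdot36^P\,m^2\tau\log(em\tau),\tag{4.1}$$
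*then $V_T^{\rm sum}\ge P\gamma/5000$. In particular, this holds with $\gamma=\Gamma(\tau)$.*

*Up to additive constants, the hard terms are squares of affine functions. The bound also holds for the expected regret of randomized algorithms, provided that $f_t$ may depend on $x_t$.*

**Proof (Lemma 6).** Let $\Phi$ minimize (2.2). The subgradient optimality condition provides vectors $F_{ri}$ with
$$\|F_{ri}\|_2\le\sqrt\tau,\qquad F_{ri}^\top(\Phi_i-\Phi_r)=\sqrt\tau\,\|\Phi_i-\Phi_r\|_2,$$
for which the resulting subgradient vanishes in every unconstrained coordinate. At a term node this says $Z_r=2\Phi_r$. At a variable node it says $\sum_rF_{ri}=\eta_ie_i$ for some $\eta_i$. Summing over edges and using $\Phi_i(i)=1$ gives
$$\sqrt\tau\sum_E\|\Phi_i-\Phi_r\|_2=\sum_i\eta_i-2\sum_r\|\Phi_r\|_2^2 .$$
Hence $\sum_i\eta_i\ge\Gamma(\tau)$. Also $\sum_r\|Z_r\|_2^2=4\sum_r\|\Phi_r\|_2^2\le4\Gamma(\tau)$. □

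**Proof (Theorem 3).** Set
$$\ell=\Big\lceil m\sqrt{\tau\log(em\tau)}\Big\rceil,\qquad\mu=\frac1{2500\,\ell},\qquad\kappa=\frac1{30m}.$$
Then $\mu\sqrt\tau\le\kappa/2$. For $k=1,\dots,P$, phase $k$ has scale $\rho_k=6^{-k}$ and length $T_k=\ell^2/\rho_k^2$. By (4.1) the phases fit in $T$ rounds. All later losses are zero.

*Step 1: the comparator.* Draw independent uniform vectors $\xi_t\in\{\pm1\}^n$ for the rounds and $\zeta_k\in\{\pm1\}^n$ for the phases. Let $\Xi_k$ be the sum of $\xi_t$ over phase $k$. With signs taken coordinatewise and $\operatorname{sign}0=0$, define
$$u=\sum_{k=1}^P\rho_k\,(4\zeta_k-\operatorname{sign}\Xi_k)\in[-1,1]^n .$$

Fix a round $t$ in phase $k$ and write $\rho=\rho_k$. Let $\mathcal F_t$ be generated by $(\xi_s)_{s<t}$, $(\zeta_j)_{j<k}$ and any random seed of the algorithm. Put
$$\bar u=\mathbb E[u\mid\mathcal F_t],\qquad w=\bar u-u,\qquad\omega=\xi_t\circ w .$$
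In a coordinate of $w$, the vector $\zeta_k$ contributes $\pm4\rho$. The centered sign of $\Xi_k$ contributes at most $2\rho$ in absolute value, and the later phases contribute at most $\rho$. Therefore
$$\rho\le|w(i)|\le7\rho .\tag{4.2}$$
The coordinates of $\omega$ are independent and identically distributed. By symmetry among the rounds of the phase, their mean is $g=\rho\,\mathbb E|\Xi_k(1)|/T_k$. By (A.3),
$$\frac{\rho^2}{\sqrt2\,\ell}\le g\le\frac{\rho^2}{\ell}.\tag{4.3}$$

*Step 2: the losses.* Define a vector $b^r$ supported on $S_r$ by
$$b^r(i)=\frac{\mu}{w(i)}\Big(F_{ri}^\top(\omega-g\mathbf 1)+\frac{g\eta_i}{d_i}\Big).$$
These vectors depend on the hidden comparator, but their sum does not:
$$\sum_rb^r(i)=\mu\eta_i\xi_t(i).\tag{4.4}$$

For each $i$, clip the $d_i$ numbers $b^r(i)$ to $[-\kappa,\kappa]$. Then restore the sum (4.4) by moving them in a common direction within that interval. This is possible because $|\mu\eta_i|\le\kappa d_i$. The resulting vectors $\hat b^r$ satisfy
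$$\sum_r\|\hat b^r-b^r\|_1\le2\sum_{(r,i)\in E}\big(|b^r(i)|-\kappa\big)_+ .\tag{4.5}$$

When the algorithm plays $x_t$, let $p=x_t-\bar u$ and $h(s)=s+s^2$. Define $y_t^r$, supported on $S_r$, and $f_t^r$ by
$$y_t^r(i)=\hat b^r(i)+\kappa p(i),\qquad f_t^r(x)=h\big(y_t^{r\top}(x-x_t)\big).$$
We have $\|y_t^r\|_1\le3\kappa m=1/10$, so the argument of $h$ lies in $[-1/5,1/5]$ on the cube. On that interval $h''=2\ge(h')^2$. Thus $f_t^r$ is 1-exp-concave, its gradient at $x_t$ is $y_t^r$, and Assumption 1 holds.

The algorithm observes only
$$f_t(x_t)=0,\qquad y_t(i)=\mu\eta_i\xi_t(i)+\kappa d_ip(i).$$
By induction, $x_t$ is $\mathcal F_t$-measurable.

*Step 3: removing the algorithm's choice.* Let $v=x_t-u=p+w$. Then
$$f_t(x_t)-f_t(u)=y_t^\top v-\sum_r(y_t^{r\top}v)^2 .$$
Both $\xi_t$ and $w$ have conditional mean zero given $\mathcal F_t$, so
$$\mathbb E\,y_t^\top v=\mu g\sum_i\eta_i+\kappa\sum_id_i\,\mathbb E\,p(i)^2 .$$
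Moreover,
$$y_t^{r\top}v=\hat b^{r\top}w+\sum_{i\in S_r}\big(\hat b^r(i)+\kappa v(i)\big)p(i).$$
The coefficients of $p(i)$ are at most $3\kappa$ in absolute value. Hence
$$(y_t^{r\top}v)^2\le2(\hat b^{r\top}w)^2+18\kappa^2m\sum_{i\in S_r}p(i)^2 .$$
Since $18\kappa m\le1$, the net contribution of $p$ is nonnegative, and
$$\mathbb E\big[f_t(x_t)-f_t(u)\big]\ge\mu g\gamma-2\sum_r\mathbb E(\hat b^{r\top}w)^2 .\tag{4.6}$$

*Step 4: bounding the curvature.* Before clipping,
$$b^{r\top}w=\mu Z_r^\top(\omega-g\mathbf 1)+\mu g\sum_{i\in S_r}\frac{\eta_i}{d_i}.$$
The first term has mean zero and variance at most $49\mu^2\rho^2\|Z_r\|_2^2$. The second is deterministic, with absolute value at most $\mu gm\sqrt\tau\le\mu\rho$. Using $R\le N\le\frac43\gamma$, we obtain
$$\sum_r\mathbb E(b^{r\top}w)^2\le198\,\mu^2\rho^2\gamma .\tag{4.7}$$

To control the clipping, note that $|b^r(i)|\le|X|+\kappa/2$, where
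$$X=\frac\mu\rho\,F_{ri}^\top(\omega-g\mathbf 1).$$
Let $\nu^2=49\mu^2\tau$. By (4.2) and (A.4), $\Pr(|X|>\lambda)\le2e^{-\lambda^2/(2\nu^2)}$. Our constants give $\kappa^2/(8\nu^2)\ge17\log(em\tau)$. Integrating the tail yields
$$\mathbb E\big(|b^r(i)|-\kappa\big)_+\le\frac{4\nu^2}{\kappa}e^{-\kappa^2/(8\nu^2)}\le5880\,\mu^2m\tau\,(em\tau)^{-17}\le\frac{\mu^2}{1000}.\tag{4.8}$$

Now apply $a^2\le a'^2+2|a||a-a'|$ with $a=\hat b^{r\top}w$ and $a'=b^{r\top}w$. Here $|a|\le7\rho/30$ and $|a-a'|\le7\rho\|\hat b^r-b^r\|_1$. Equations (4.5), (4.7) and (4.8) give
$$\sum_r\mathbb E(\hat b^{r\top}w)^2\le198\,\mu^2\rho^2\gamma+\frac{7\rho^2N\mu^2}{1000}\le200\,\mu^2\rho^2\gamma .$$

*Step 5: summing.* Substitute this bound and (4.3) in (4.6), and sum over the $\ell^2/\rho^2$ rounds of the phase. The expected regret against $u$ during the phase is at least
$$\gamma\Big(\frac{\mu\ell}{\sqrt2}-400\mu^2\ell^2\Big)\ge\frac{\gamma}{5000}.$$
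Summing over phases proves the bound in expectation. For a deterministic algorithm, some realization is a fixed loss sequence with at least this regret. Lemmas 2 and 6 permit the choice $\gamma=\Gamma(\tau)$. □

# Chapter 5. Minimax Regret of Summed Objectives

This chapter combines the two bounds and evaluates them for particular structures.

**Proof (Theorem 1).** The upper bound follows from Theorem 2 and Lemma 2. For the lower bound take $P=1$ and
$$\tau=\frac{T}{180\,m^2\log(emT)} .$$
If $C$ is large enough, then $\tau\ge1$ and $\log(emT)\le2\log T$. Condition (4.1) holds because $\tau\le T$. Theorem 3 and Lemma 2 give $V_T^{\rm sum}\ge\sqrt{\tau/T}\,\Gamma(T)/5000$, which is the claim. □

## 5.1 Connected Structures, Trees and Tori

For a set $U$ of nodes, let $n_U$ and $R_U$ count its variables and its terms. Let $|\partial U|$ count the edges leaving it.

**Lemma 7.** *For every partition of the nodes of $\mathcal G$ into connected sets $U$,*
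$$\frac14\sum_U\min\{n_UR_U,\sqrt{\tau n_U}\}\le\Gamma(\tau)\le\sum_U\big(n_UR_U+\sqrt{\tau n_U}\,|\partial U|\big).$$

Over long horizons the bounds match up to absolute constants. Under summed feedback, every connected structure is then as hard as one in which each term depends on all variables.

**Theorem 4.** *For every block structure, $V_T^{\rm sep}\le10N\log(4\sqrt T)$. If $\mathcal G$ is connected and $T\ge(6nR)^{10}$, then, with absolute constants,*
$$V_T^{\rm sep}=\Theta(N\log T),\qquad V_T^{\rm sum}=\Theta(nR\log T).$$

Over shorter horizons the geometry matters. Below, $\asymp$ and $\gtrsim$ hide constants that depend only on $\Delta$ or $d$.

**Theorem 5.**

*(a) If $\mathcal G$ is connected with maximum degree at most $\Delta$, then $\Gamma(T)\gtrsim n\min\{n,T^{1/3}\}$. If $\mathcal G$ is also a tree, then $\Gamma(T)\asymp n\min\{n,T^{1/3}\}$.*

*(b) Let the variables be the vertices of the torus $(\mathbb Z/q\mathbb Z)^d$ with $q\ge3$, and let the blocks be its edges. Then*
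$$\Gamma(T)\asymp\begin{cases}n\min\{n,\sqrt{T/\log(eT)}\},&d=2,\\[2pt] n\min\{n,\sqrt T\},&d\ge3.\end{cases}$$

Table 5.1 follows from Theorems 2 and 5, and from Theorem 3 with $P=1$ and $\tau\asymp T/\log T$.

**Table 5.1.** Orders of regret per variable, for $n\ge\sqrt T$ and $T$ large. The blocks are the edges of the named graph.

| Graph | Summed, lower bound | Summed, upper bound | Separate, upper bound |
|---|---|---|---|
| Bounded-degree tree | $(T/\log T)^{1/3}$ | $T^{1/3}\log T$ | $\log T$ |
| Torus, $d=2$ | $\sqrt T/\log T$ | $\sqrt{T/\log T}\,\log\log T$ | $\log T$ |
| Torus, fixed $d\ge3$ | $\sqrt{T/\log T}$ | $\sqrt T$ | $\log T$ |

An algorithm that is shown the whole function $f_t$ can choose any decomposition satisfying Assumption 1, and so achieves the last column. The table therefore also separates first-order feedback from full information by a power of $T$.

**Proof (Lemma 7).** For the upper bound, let $\Phi_p$ be the indicator vector of the variables in the part containing $p$. An edge between $U$ and $U'$ then has length at most $\sqrt{n_U}+\sqrt{n_{U'}}$, and all other edges have length zero.

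For the lower bound, fix a feasible $\Phi$ and a part $U$. Let $E_U$ be the set of edges inside $U$, and let $W=\sum_{E_U}\|\Phi_i-\Phi_r\|_2$. For a term $r'\in U$ and a variable $j\in U$, connectedness gives
$$|1-\Phi_{r'}(j)|\le\sum_{(r,i)\in E_U}|\Phi_i(j)-\Phi_r(j)| .$$
Take the Euclidean norm over the variables $j\in U$. The triangle inequality gives $\|\Phi_{r'}\|_2\ge\sqrt{n_U}-W$. Hence either $W\ge\sqrt{n_U}/2$ or $\sum_{r'\in U}\|\Phi_{r'}\|_2^2\ge n_UR_U/4$. Sum over the parts. □

**Proof (Theorem 4).** Under separate feedback, give each block its own copy of its variables and use the feasible set $\{(x_{S_1},\dots,x_{S_R}):x\in\mathcal X\}$. The new blocks are disjoint, so their summed subgradient is the list of the $y_t^r$. Lemma 7, applied to the connected components, gives $\Gamma(T)\le N$ for the new structure. Theorem 2 proves the first claim. It also gives $V_T^{\rm sum}=O(nR\log T)$, by Lemma 2.

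For the lower bound on $V_T^{\rm sum}$, take $\tau=nR^2$. Lemma 7 with a single part gives $\Gamma(\tau)\ge nR/4$. Since $m\le n$,
$$5m^2\tau\log(em\tau)\le5(nR)^5\le\sqrt T .$$
Theorem 3 therefore applies with $P=\lfloor\log_{36}\sqrt T\rfloor$.

For the lower bound on $V_T^{\rm sep}$, use the same $P$ and the $(1,N)$-flow $F_{ri}=e_i$, $\eta_i=d_i$. In the proof of Theorem 3 this gives $\hat b^r(i)=b^r(i)=\mu\xi_t(i)$. Each $y_t^r$ is then $\mathcal F_{t+1}$-measurable, so that proof remains valid under separate feedback. □

**Proof (Theorem 5).** (a) Let $k=\lceil T^{1/3}\rceil+1$ and take a spanning tree of $\mathcal G$. A subtree with more than $\Delta k$ nodes splits into two subtrees with at least $k$ nodes each, by cutting off the largest branch at a centroid. Repeat until no such subtree remains.

Put $\bar k=\min\{n,T^{1/3}\}$. Each part is connected and bipartite, with at least two nodes and degrees at most $\Delta$. Hence $n_U\asymp R_U\asymp\bar k$, and the number of parts is of order $n/\bar k$. Since $\bar k^2\le\sqrt{T\bar k}$, Lemma 7 gives $\Gamma(T)\gtrsim n\bar k$.

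If $\mathcal G$ is a tree, the number of cut edges is one less than the number of parts. If any edge is cut, then $\bar k\asymp T^{1/3}$. The upper bound in Lemma 7 is therefore of order $n\bar k$.

(b) An automorphism $\pi$ of the torus acts by $(\pi\Phi)_p(j)=\Phi_{\pi p}(\pi j)$, and this action preserves the program. The automorphisms are transitive on $E$. By convexity, averaging a minimizer over them gives a minimizer whose edge lengths $\delta_{ri}$ are all equal.

Now use $\sqrt T\delta=\inf_{c>0}\{c\delta^2+T/(4c)\}$. A common $c$ on all edges gives an upper bound for every $\Phi$, and loses nothing for the symmetric minimizer. For fixed $c$, the minimization separates over the $n$ coordinates. Hence
$$\Gamma(T)=\inf_{c>0}\Big\{\frac{TN}{4c}+n\,\mathrm{cap}(c)\Big\},\qquad\mathrm{cap}(c)=\min_{\phi(o)=1}\mathcal E(\phi),\tag{5.1}$$
where $o$ is a fixed variable and all conductances equal $c$. Here $N=2dn$ and $\mathrm{cap}(1)\le2d$. Restricting (5.1) to $c\ge1$ therefore changes it by a factor of at most five.

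For an edge $r=\{i,j\}$ of the torus, minimizing its part of $\mathcal E$ over $\phi(r)$ leaves
$$\frac{2c}{1+2c}\Big(\frac{\phi(i)+\phi(j)}2\Big)^2+\frac c2\big(\phi(i)-\phi(j)\big)^2 .$$
For $c\ge1$ this is of order $\phi(i)^2+\phi(j)^2+c(\phi(i)-\phi(j))^2$. Let $\mathcal L$ be the Laplacian of the torus. Diagonalizing it in the Fourier basis gives
$$\frac1{\mathrm{cap}(c)}\asymp(I+c\mathcal L)^{-1}_{oo}=\frac1n\sum_{k\in(\mathbb Z/q\mathbb Z)^d}\frac1{1+4c\sum_l\sin^2(\pi k_l/q)}\asymp\frac1n+\int_{[0,1]^d}\frac{d\theta}{1+c\|\theta\|_2^2}.$$
The last step compares each nonzero frequency with the integral over its cell. The integral is of order $\log(ec)/c$ for $d=2$ and $1/c$ for $d\ge3$.

Thus $\mathrm{cap}(c)$ is of order $\min\{n,c/\log(ec)\}$ in the first case and $\min\{n,c\}$ in the second. Minimizing (5.1) proves the claim. □

# Chapter 6. Conclusions

For overlapping exp-concave terms, adding subgradients can turn logarithmic regret into polynomial regret. For blocks of bounded size, one convex program determines the deterministic minimax regret up to logarithms. Its primal solution gives the taper of a quasi-Newton algorithm, and its dual solution gives the hard losses. On a large two-dimensional torus, the summed subgradient retains so little curvature that gradient descent is optimal up to a logarithm.

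## 6.1 Further Work

Theorem 1 leaves a gap of $O(m\log^{3/2}T)$, which Theorem 4 closes only for long horizons. Our lower bound also lets the loss depend on the played point. It does not cover randomized algorithms against a sequence fixed in advance, where random perturbations might reveal the hidden flows. Finally, the tapered matrix is dense in general, and we do not know when the same regret can be achieved in nearly linear time per round.

# Bibliography

[1] M. F. Godwin, *Quasi-Newton Algorithms for Non-smooth Online Strongly Convex Optimization*. PhD thesis, University of California, Berkeley, 2011.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[3] H. B. McMahan and M. Streeter, "Adaptive bound optimization for online convex optimization," in *Conference on Learning Theory*, 2010.

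[4] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[5] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, 2001.

[6] A. Griewank and Ph. L. Toint, "Partitioned variable metric updates for large structured optimization problems," *Numerische Mathematik*, vol. 39, 1982.

[7] M. E. Khan, D. Nielsen, V. Tangkaratt, W. Lin, Y. Gal, and A. Srivastava, "Fast and scalable Bayesian deep learning by weight-perturbation in Adam," in *International Conference on Machine Learning*, 2018.

[8] V. Gupta, T. Koren, and Y. Singer, "A unified approach to adaptive regularization in online and stochastic optimization," arXiv:1706.06569, 2017.

[9] F. Devvrit, S. S. Duvvuri, R. Anil, V. Gupta, C.-J. Hsieh, and I. Dhillon, "A computationally efficient sparsified online Newton method," arXiv:2311.10085, 2023.

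[10] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017, 2026.

[11] C. Cortes, Y. Mansour, and M. Mohri, "Beyond binary: Continuous state optimization with graph-structured objectives," arXiv:2608.09366, 2026.

[12] R. Furrer, M. G. Genton, and D. Nychka, "Covariance tapering for interpolation of large spatial datasets," *Journal of Computational and Graphical Statistics*, vol. 15, 2006.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *Journal of Machine Learning Research*, vol. 15, 2014.

[15] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, 1976.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

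# Appendix A. Technical Lemmas

The proofs use four published inequalities.

**Projection [4].** Let $Q\succ0$, and let $x$ minimize $\|x-z\|_Q$ over a closed convex set containing $u$. Then
$$\|x-u\|_Q\le\|z-u\|_Q .\tag{A.1}$$

**Log-determinant bound [4].** Let $M_t=I+\sum_{s\le t}a_sa_s^\top$. Then
$$\sum_{t=1}^Ta_t^\top M_t^{-1}a_t\le\log\det M_T\le\sum_j\log(M_T)_{jj},\tag{A.2}$$
where the second step is Hadamard's inequality.

**Khinchin's inequality [15].** If $\Xi$ is a sum of $k$ independent uniform signs, then
$$\sqrt{k/2}\le\mathbb E|\Xi|\le\sqrt k .\tag{A.3}$$

**Hoeffding's inequality [16].** If the $X_j$ are independent with $|X_j|\le B_j$, then for $\lambda>0$,
$$\Pr\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|>\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_jB_j^2}\Big).\tag{A.4}$$
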